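# TAILS THAT JUMPS CANNOT CATCH: A SHARP LOG-HÖLDER THRESHOLD FOR NON-COLLAPSING SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding isotropic Student-$t$ jumps to a diffusion or flow sampler gives its output a polynomial tail. The known guarantee for this method, JumpSampler, fixes the tail only up to constants. We ask whether it can be upgraded to asymptotically correct probabilities of extreme events. We work in dimension $d\ge3$, keep the Lipschitz and non-collapse conditions behind that guarantee, and allow arbitrary retraining. First, we construct a target with a two-valued angular tail density on which no such sampler has a smaller worst-case relative tail error than a sampler with zero drift. Second, we locate the boundary of exact matching. All positive angular densities with modulus of continuity $(\log 1/t)^{-\gamma}$ can be matched if and only if $\gamma>1/2$. The threshold comes from a result on the prescribed Jacobian problem. In dimension at least two, every compactly supported square-Dini function is a finite sum of Jacobians of Lipschitz maps, while some function with modulus $(\log 1/t)^{-1/2}$ is not.

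## 1 INTRODUCTION

Generative models are increasingly asked to reproduce rare events. Lipschitz transformations of Gaussian noise have light tails, so several methods introduce heavy-tailed randomness through the prior or the noising process (Jaini et al., 2020; Yoon et al., 2023; Pandey et al., 2025). JumpSampler (Anonymous, 2026) does so at inference time, by adding occasional isotropic jumps with Student-$t$ lengths. When each solver step is Lipschitz and non-collapsing, Theorem 2 of that paper gives
$$c_Jr^{-\nu}\le\mathbb P(|X_0|>r)\le C_Jr^{-\nu}\qquad\text{for large }r .$$

A multivariate tail also has an angular profile, which says how often extremes point in each direction. The jumps carry no information about this profile, so the solver steps that follow a jump must create it. One might expect a sufficiently well trained model to do so, since the number of steps is unlimited and the vector fields are arbitrary.

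We show that this depends on the regularity of the profile. At large scales, the output is a finite mixture of bi-Lipschitz images of one isotropic measure, with one image for each jump time. Its density is therefore locally a finite sum of Jacobians, and we determine the critical log-Hölder exponent for such sums. Our results on samplers assume $d\ge3$, finitely many non-collapsing steps, and isotropic jumps with the tail index of the target.

- **Lower Bounds on Tail Fitting:** For some two-valued profile, no choice of vector fields and jump schedule improves on zero drift in worst-case relative tail error. Exact matching also fails for a continuous profile that is arbitrarily close to uniform and has modulus $(\log 1/t)^{-1/2}$.
- **A Matching Construction:** Every positive square-Dini profile can be matched exactly with the original jump schedule, on any sufficiently fine uniform grid. The vector fields need to change only outside a large ball. This covers the modulus $(\log 1/t)^{-\gamma}$ for every $\gamma>1/2$.
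- **The Critical Exponent for Sums of Jacobians:** Earlier work shows that some bounded or continuous functions are not Jacobians, or even sums of Jacobians (Burago & Kleiner, 1998; McMullen, 1998; Dymond et al., 2018; Takáč, 2025). We show that for finite sums the critical log-Hölder exponent is $1/2$, and we settle the endpoint.

## 2 Background

### 2.1 Jump-Augmented Samplers

Fix $d\ge3$ and $\nu>0$. Starting from a Gaussian vector $X_K\in\mathbb R^d$, a sampler runs
$$X_{k-1}=\Psi_k(X_k)+g_k\xi_k+\delta_k,\qquad \Psi_k=I+h_kF_k,\qquad k=K,\dots,1. \tag{1}$$
The $\xi_k$ are independent standard Gaussians, $g_k\ge0$, and constant offsets are absorbed into the vector fields $F_k$. Let $Q$ be the law of $X_0$.

**Assumption 1** (Non-collapsing Lipschitz steps)**.** *For every $k$, $\operatorname{Lip}(\Psi_k-I)<1$.*

**Assumption 2** (Isotropic power-law jumps)**.** *The $\delta_k$ are independent of each other and of the Gaussian variables. Outside some ball, $\delta_k$ has a density equal to $(w_k+o(1))|z|^{-d-\nu}$ as $|z|\to\infty$, where $w_k\ge0$.*

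We call such a sampler *admissible*. Assumption 1 is the conjunction of the two assumptions of Anonymous (2026). On a grid $0=t_0<\dots<t_K=T$ with $h_k=t_k-t_{k-1}$, JumpSampler uses
$$\delta_k=B_ka_k\rho_ku_k,\qquad a_k=(t_k/T)^\beta,\qquad p_k=\lambda a_kh_k/T. \tag{2}$$
Here $B_k\sim\mathrm{Bernoulli}(p_k)$, $\rho_k\sim|\mathrm{StudentT}(\nu)|$, and $u_k$ is uniform on the sphere. Assumption 2 then holds with $w_k=c_{d,\nu}p_ka_k^\nu$ for a constant $c_{d,\nu}>0$. It also holds for isotropic multivariate Student vectors and, when $\nu<2$, for isotropic $\nu$-stable increments.

### 2.2 Angular Tail Profiles

Let $\mu(dx)=|x|^{-d-\nu}dx$. A *profile* is a Borel function $q$ on $\mathbb S^{d-1}$ bounded between positive constants, extended by $q(x)=q(x/|x|)$. A target law $P$ *has profile* $q$ if
$$r^\nu P(rB)\longrightarrow\int_Bq\,d\mu\qquad(r\to\infty)$$
for every closed ball $B\subset\mathbb R^d\setminus\{0\}$ of positive radius. This is multivariate regular variation with spectral density proportional to $q$ (Resnick, 2007). We measure relative tail error over the same balls by
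$$\mathsf D(Q,q)=\sup_B\ \limsup_{r\to\infty}\left|\log\frac{Q(rB)}{P(rB)}\right| . \tag{3}$$
It depends on $P$ only through $q$. A finite value means agreement up to constants, and $\mathsf D=0$ means exact matching.

Write $\operatorname{osc}_f(t)=\sup_{|x-y|\le t}|f(x)-f(y)|$. Put $\omega_\gamma(t)=(\log(e/t))^{-\gamma}$ for $t\le1$ and $\omega_\gamma(t)=1$ for $t\ge1$. A function is *$\gamma$-log-Hölder* if $\operatorname{osc}_f\le C\omega_\gamma$ for some $C$. It is *square-Dini* if
$$\|f\|_*:=\|f\|_\infty+\Big(\sum_{j\ge1}\operatorname{osc}_f(2^{1-j})^2\Big)^{1/2}<\infty .$$
For $\gamma>1/2$, every $\gamma$-log-Hölder function is square-Dini. Appendix A discusses related work.

## 3 Method

### 3.1 Motivation

A jump at step $k$ is carried to the output by
$$\Phi_k=\Psi_1\circ\dots\circ\Psi_{k-1},\qquad\Phi_1=I .$$
By the contraction principle, each $\Phi_k$ is a bi-Lipschitz bijection. The *distortion* of the sampler is
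$$A=\max_k\max\{\operatorname{Lip}\Phi_k,\operatorname{Lip}\Phi_k^{-1}\}.$$
An extreme output is almost always caused by a single large jump, which gives the following description.

**Proposition 1** (Large-scale limit of a sampler)**.** *For an admissible sampler, every sequence $r\to\infty$ has a subsequence along which each $\Phi_k(r\,\cdot)/r$ converges locally uniformly to an $A$-bi-Lipschitz bijection $\Phi_k^\infty$ fixing $0$. Along this subsequence, for every ball $B$ as in (3),*
$$r^\nu Q(rB)\longrightarrow M(B),\qquad M:=\sum_{k=1}^Kw_k(\Phi_k^\infty)_\#\mu . \tag{4}$$

*Proof.* See Appendix B.1. □

The Gaussian noise disappears in this limit, and so does any smoothness of the target at unit scale. Exact matching requires $M=q\mu$. After a change of variables, this expresses $q$ as a finite sum of Jacobians.

### 3.2 Construction of Hard Profiles

The construction follows the nested checkerboards of Burago & Kleiner (1998). We keep the ratios between consecutive scales polynomial, which the endpoint $\gamma=1/2$ requires.

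**Nested boxes.** Let $n\ge2$. For $j\ge0$ set
$$N_j=(j+2)^2,\qquad\ell_0=1,\qquad s_j=\ell_j/N_j,\qquad\ell_{j+1}=s_j/N_j .$$
Boxes of generation $j$ are translates of $[0,\ell_j]\times[0,s_j]^{n-1}$. Generation $0$ has one box, with lowest corner at the origin. To form the children of a generation-$j$ box, tile it by cubic *cells* of side $\ell_{j+1}$. In each cell, take the generation-$(j+1)$ box with the same lowest corner as the cell.

A generation-$j$ box is also a row of $N_j$ cubes of side $s_j$. We call these its *blocks*, and give them alternating signs $+,-,+,\dots$ along the row.

**The pattern.** Project onto the first two coordinates, and let $\Omega_j\subset\mathbb R^2$ be the union of the projected generation-$j$ boxes. These sets are nested. Blocks of one generation project to signed squares, which either coincide or have disjoint interiors. On a generation-$j$ square $S$ with sign $\sigma$, define
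$$f_j(y)=\sigma\min\Big\{1,\ \frac{\operatorname{dist}(y,\partial S\cup\Omega_{j+1})}{s_{j+1}}\Big\},$$
and put $f_j=0$ outside $\Omega_j$. Finally, let
$$f^\gamma=\sum_{j\ge0}\omega_\gamma(s_{j+1})f_j . \tag{5}$$
We also regard $f^\gamma$ as a function on $\mathbb R^n$.

**Measuring the pattern.** Fix a smooth probability density $\zeta$ supported in $(0,1)^n$. Let $\varrho[S]$ be the average of a function $\varrho$ against the copy of $\zeta$ rescaled to a block $S$. Define
$$\Delta_j(\varrho)=\min|\varrho[S]-\varrho[S']|,$$
where the minimum runs over all pairs of consecutive blocks in all generation-$j$ boxes.

## 4 Theoretical Analysis

### 4.1 Finite Sums of Lipschitz Jacobians

**Theorem 1** (Critical exponent for sums of Jacobians)**.** *Let $n\ge2$.*

*(a) If $\varrho$ is a finite convex combination of Jacobians $\det D\pi_i$ of $L$-Lipschitz maps $\pi_i:[0,1]^n\to\mathbb R^n$, then*
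$$\sum_{j\ge0}\Delta_j(\varrho)^2\le C_nL^{2n}. \tag{6}$$

*(b) The function $f^{1/2}$ is $\frac12$-log-Hölder. It does not agree almost everywhere on $[0,1]^n$ with any finite sum of Jacobians of Lipschitz maps.*

*(c) Every compactly supported square-Dini function on $\mathbb R^n$ agrees almost everywhere with a sum of $2^{n-1}+n+1$ Jacobians of Lipschitz maps.*

*Proof.* See Appendices B.2, B.3 and B.5. □

Squares appear on both sides for related reasons. In (a), a density oscillation of size $\Delta$ raises the squared stretch of some short segment by order $\Delta^2$. In (c), we work with maps into $\mathbb C^n$ and create an oscillation by multiplying the derivative by approximately $I+iS$, with $S$ real symmetric. This changes the determinant at first order, but changes the stretch only at second order, because $(I+iS)(I+iS)^*=I+S^2$.

### 4.2 Lower Bounds on Relative Tail Error

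In the next two theorems, the profile is chosen first. The number of steps, vector fields, noise levels and jump schedule may all depend on it.

**Theorem 2** (Retraining can give no gain)**.** *Let $d\ge3$, $\nu>0$ and $\Lambda>1$. There is a profile $q$ with values in $\{\Lambda^{-1},\Lambda\}$ such that every admissible sampler has*
$$\mathsf D(Q,q)\ge\log\Lambda .$$
*Equality holds when all $F_k=0$ and $\sum_kw_k=1$.*

*Proof.* See Appendix B.4. □

**Theorem 3** (Failure for nearly uniform continuous profiles)**.** *Let $d\ge3$, $\nu>0$, $0<\gamma\le\frac12$ and $0<\varepsilon\le\frac12$. There is a $\gamma$-log-Hölder profile $q$ with $|q-1|\le\varepsilon$ such that every admissible sampler has $\mathsf D(Q,q)>0$. If $\gamma<\frac12$, then $\mathsf D(Q,q)\le\tau\le\frac12$ forces*
$$A^\kappa\ge c\,\frac{\tau^{-(1/\gamma-2)}}{\log(1/\tau)}, \tag{7}$$
*where $\kappa=\kappa(d,\nu)$ and $c=c(d,\nu,\gamma,\varepsilon)$ are positive and do not depend on $K$.*

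*Proof.* See Appendix B.4. □

For these profiles with $\gamma<\frac12$, refining the grid at bounded distortion therefore leaves a positive error.

### 4.3 Exact Matching above the Threshold

**Theorem 4** (Exact tails with the original schedule)**.** *Let $d\ge3$, let $\nu,\lambda,\beta>0$, and let $q$ be a square-Dini profile. There is $K_0$ such that the following holds for all $K\ge K_0$ and $\varepsilon>0$. Take any sampler with the jumps (2) on the uniform $K$-step grid that satisfies Assumption 1, and let $Q$ be its output law. Its vector fields can be changed outside a ball so that Assumption 1 still holds and the new output law $Q'$ satisfies*
$$\mathsf D(Q',q)=0,\qquad\mathrm{TV}(Q',Q)\le\varepsilon .$$

*Proof.* See Appendices B.6 and B.7. □

This is an existence result and is not training-free. The new fields depend on $q$, and their Lipschitz constants may grow with $K$, as Assumption 1 permits.

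**Corollary 1** (Sharp threshold)**.** *Let $d\ge3$ and $\nu,\gamma>0$. Every $\gamma$-log-Hölder profile is matched exactly by some admissible sampler if and only if $\gamma>1/2$. The same holds when the samplers are restricted to the jumps (2).*

*Proof.* Combine Theorems 3 and 4. □

## 5 Example: Smooth Hard Targets

The hard profiles are rough, but the targets that carry them can be smooth. Given any profile $q$, choose $s>0$ so that
$$p_0(x)=q(x)\,(s^2+|x|^2)^{-(d+\nu)/2}$$
integrates to one. Let $p$ be the convolution of $p_0$ with the standard Gaussian density. The law $p_0$ has profile $q$. So does $p$, because a Gaussian vector has norm above $\varepsilon r$ with probability $o(r^{-\nu})$ for each $\varepsilon>0$.

The ratio $p_0(x-z)/p_0(x)$ is at most $C(1+|z|)^{d+\nu}$, and it is bounded below for $|z|\le1$. Hence $p\ge cp_0$ and $|\nabla p|+|\nabla^2p|\le Cp_0$. It follows that $\nabla\log p$ is bounded and Lipschitz.

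Theorems 2 and 3 thus apply to smooth positive densities that have a bounded Lipschitz score and lie within constant factors of a multivariate Student density.

## 6 Conclusion

For non-collapsing samplers with isotropic jumps in dimension at least three, agreement with the target tail up to constants is the best general guarantee. It can be upgraded to exact agreement on a whole log-Hölder class precisely when the exponent exceeds $1/2$. These statements are asymptotic and worst-case, and we do not claim that real data have such rough profiles. Our lower bounds do not cover collapsing steps or jump directions learned from data.

# APPENDIX

Appendix A compares our results with earlier work and credits the ideas we use. Appendix B contains the proofs.

## A EXTENDED RELATED WORK

### A.1 Tail Guarantees for Generative Models

Anonymous (2026) proves two-sided bounds on the radial tail of JumpSampler. Hammani & Boyer (2026) show that stable-driven models inherit the tail index of their noise, and compare radial quantiles for targets with asymptotically radial tails. Cherkaoui et al. (2026) repair the radial tail after training and leave the generator's spectral measure unchanged. Gupta & Deo (2026) learn the angular law separately and attach a Pareto radius, which places their method outside Assumption 2. Our question is which angular laws the solver itself can produce from isotropic jumps.

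### A.2 The Prescribed Jacobian Problem

Positive Hölder densities are Jacobians (Dacorogna & Moser, 1990). Scale-by-scale constructions give bi-Lipschitz solutions when the oscillations are summable over scales (Rivière & Ye, 1996; Burago & Kleiner, 2002), which on our scale means $\gamma>1$.

Burago & Kleiner (1998) and McMullen (1998) constructed densities with no bi-Lipschitz solution, and Dymond & Kaluža (2019) excluded certain less regular maps as well. Dymond et al. (2018) handled finite sums by stacking the maps into one vector-valued map. The closest work is Takáč (2025), who treats convex hulls of Lipschitz Jacobians and shows that the obstruction survives weak perturbations of the density.

Our lower bound uses the stretching argument of Burago and Kleiner together with this stacking device. The existence of an obstruction is due to these authors. To our knowledge, the square-sum inequality (6), the converse for square-Dini functions, and the consequences for samplers are new. Our threshold concerns finite sums, and we make no sharpness claim for a single Jacobian.

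The converse draws on three classical ideas:

- Products $\prod_j(1+i\varepsilon_j)$ with real square-summable $\varepsilon_j$ are bounded (Salem & Zygmund, 1947).
- Corrections orthogonal to the current state cost only their square (Nash, 1954; Uchiyama, 1982).
- The complex determinant defines a phase on Lagrangian planes (Harvey & Lawson, 1982).

## B Proofs of Theorems

For smooth maps $\pi,v$ from a domain of $\mathbb R^n$ into $\mathbb R^n$ or $\mathbb C^n$, Piola's identity gives
$$\det D(\pi+v)-\det D\pi=\operatorname{div}\int_0^1\operatorname{adj}(D\pi+tDv)\,v\,dt . \tag{8}$$
Integrating by parts and mollifying, we obtain, for $L$-Lipschitz maps $\pi,\tilde\pi$ and a smooth compactly supported $\varphi$,
$$\Big|\int\varphi\,(\det D\tilde\pi-\det D\pi)\Big|\le C_nL^{n-1}\int|\nabla\varphi|\,|\tilde\pi-\pi| . \tag{9}$$

### B.1 Proof of Proposition 1

The first claim follows from Arzelà–Ascoli, applied to the rescaled maps and their inverses.

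Put $Y=1+|X_K|+\sum_k|g_k\xi_k|$. The Lipschitz property of the steps gives, for every $k$,
$$|X_0|\le C\Big(Y+\sum_j|\delta_j|\Big),\qquad|X_0-\Phi_k(\delta_k)|\le C\Big(Y+\sum_{j\ne k}|\delta_j|\Big).$$
Let $\varphi$ be Lipschitz with compact support in $\mathbb R^d\setminus\{0\}$. There is $c>0$ such that, for large $r$, $\varphi(\Phi_k(z)/r)=0$ whenever $|z|\le cr$, and $\varphi(X_0/r)=0$ whenever $Y$ and all $|\delta_j|$ are at most $cr$.

Fix $0<\varepsilon<c$. By independence and Gaussian decay, the event that $Y>\varepsilon r$ or that two jumps exceed $\varepsilon r$ has probability $o(r^{-\nu})$. Outside this event,
$$\Big|\varphi(X_0/r)-\sum_k\varphi(\Phi_k(\delta_k)/r)\Big|\le C\varepsilon\,\mathbf 1\{\max_j|\delta_j|>cr\}.$$
The indicator has expectation $O(r^{-\nu})$. Since $\varepsilon$ is arbitrary,
$$r^\nu\mathbb E\varphi(X_0/r)=\sum_k\int\varphi(\Phi_k(rz)/r)\,(w_k+o(1))\,\mu(dz)+o(1).$$
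The integrands vanish on $\{|z|\le c\}$, so dominated convergence gives the limit $\int\varphi\,dM$. The measure $M$ is absolutely continuous, so the convergence extends to indicators of balls. □

### B.2 Proof of Theorem 1(a)

Write $\varrho=\sum_i\alpha_i\det D\pi_i$ with positive weights summing to one. Stack the maps into $\pi=(\pi_i)_i$ and use the Hilbert norm $|(z_i)|^2=\sum_i\alpha_i|z_i|^2$. Then $\pi$ is $L$-Lipschitz. For a generation-$j$ box $Z$ with lowest corner $y_Z$, define its slope
$$m(Z)=\frac{\pi(y_Z+\ell_je_1)-\pi(y_Z)}{\ell_j},\qquad|m(Z)|\le L .$$
Fix $Z$. Let $\operatorname{avg}$ denote the average over its children $Z'$, and set $\vartheta^2=\operatorname{avg}|m(Z')-m(Z)|^2$.

**Variation of slopes increases the stretch.** Along one row of cells in direction $e_1$, the children's slopes telescope. Their average is $(\pi(y+\ell_je_1)-\pi(y))/\ell_j$ for a point $y$ with $|y-y_Z|\le\sqrt n\,s_j$. Hence $|\operatorname{avg}m(Z')-m(Z)|\le CL/N_j$. Expanding the square gives
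$$\operatorname{avg}|m(Z')|^2\ge|m(Z)|^2+\vartheta^2-CL^2/N_j . \tag{10}$$

**Density oscillation forces variation of slopes.** Let $Z^-$ be $Z$ without its last block. On $Z^-$ put $\tilde\pi(y)=\pi(y+s_je_1)-s_jm(Z)$. At the lowest corner $y$ of a cell in $Z^-$,
$$\tilde\pi(y)-\pi(y)=\ell_{j+1}\sum(m(Z')-m(Z)),$$
where the sum runs over $N_j$ consecutive children. Each child occurs in at most $N_j$ of these sums. Within a cell, $\tilde\pi-\pi$ varies by at most $CL\ell_{j+1}$. Therefore
$$\int_{Z^-}|\tilde\pi-\pi|\le|Z|\,s_j\,(\vartheta+CL/N_j),\qquad|Z|=N_js_j^n .$$

Apply (9) to each pair $\pi_i,\tilde\pi_i$, with $\varphi$ the copy of $\zeta$ on a block $S\subset Z^-$. Since $\sum_i\alpha_i|z_i|\le|(z_i)|$, we get
$$|\varrho[S+s_je_1]-\varrho[S]|\le CL^{n-1}s_j^{-n-1}\int_S|\tilde\pi-\pi| .$$
Summing over the $N_j-1$ blocks of $Z^-$ yields
$$\Delta_j(\varrho)\le CL^{n-1}(\vartheta+L/N_j). \tag{11}$$

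**Iteration.** Let $Z_0$ be the root box, and let $Z_{j+1}$ be a child of $Z_j$ that maximizes $|m|$. By (10) and (11),
$$\Delta_j(\varrho)^2\le CL^{2n-2}\big(|m(Z_{j+1})|^2-|m(Z_j)|^2+C'L^2/N_j\big).$$
The first two terms telescope, and $\sum_j1/N_j<\infty$. This proves (6). □

### B.3 Properties of the Pattern and Proof of Theorem 1(b)

**Lemma 1.** *Let $0<\gamma\le\frac12$.*

*(i) $|f^\gamma|\le1$ and $\operatorname{osc}_{f^\gamma}\le4\omega_\gamma$.*

*(ii) On a generation-$j$ block with sign $\sigma$, we have $|f^\gamma|\le\omega_\gamma(s_{j+1})$. Outside a subset of relative volume at most $4/N_{j+1}$, we have $f^\gamma=\sigma\omega_\gamma(s_{j+1})$.*

*(iii) For all large $j$, $\Delta_j(f^\gamma)\ge\omega_\gamma(s_{j+1})\ge c(j\log j)^{-\gamma}$.*

*Proof.* The sets $\{f_j\ne0\}\subset\Omega_j\setminus\Omega_{j+1}$ are disjoint, so $|f^\gamma|\le1$. Each $f_j$ is $1/s_{j+1}$-Lipschitz, and at most two terms of (5) contribute to a difference of two values. Hence
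$$\operatorname{osc}_{f^\gamma}(t)\le2\sup_j\omega_\gamma(s_{j+1})\min\{2,t/s_{j+1}\}\le4\omega_\gamma(t).$$
The last step uses that $\omega_\gamma(t)$ is nondecreasing and $\omega_\gamma(t)/t$ is nonincreasing. This proves (i).

On a generation-$j$ square $S$, every $f_i$ with $i<j$ vanishes, which gives the bound in (ii). The set $\Omega_{j+1}$ meets the interior of $S$ in $N_j$ strips of width $s_{j+1}$. The points within distance $s_{j+1}$ of these strips or of $\partial S$ have relative area at most $(3N_j+4)s_{j+1}/s_j\le4/N_{j+1}$. Elsewhere $f_j=\sigma$. This proves (ii).

Since $\zeta$ is bounded, (ii) gives $\Delta_j(f^\gamma)\ge(2-C/N_{j+1})\,\omega_\gamma(s_{j+1})$. Finally, $\log(1/s_{j+1})=O(j\log j)$, which proves (iii). □

By (iii), $\sum_j\Delta_j(f^{1/2})^2$ diverges, because $\sum_j1/(j\log j)$ does. Any finite sum of Jacobians becomes a convex combination after the maps are rescaled. Part (b) now follows from (6). □

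### B.4 Proofs of Theorems 2 and 3

We use the construction of Section 3.2 with $n=d$. On $\{x_d>0\}$ define coordinates $y=\chi(x)$ by
$$y_i=x_i/x_d\quad(i<d),\qquad y_d=\nu^{-1}x_d^d|x|^{-d-\nu}-1 .$$
This is a diffeomorphism onto $\mathbb R^{d-1}\times(-1,\infty)$. With $y'=(y_1,\dots,y_{d-1})$,
$$d\mu=x_d^{-1-\nu}(1+|y'|^2)^{-(d+\nu)/2}\,dx_d\,dy'=dy .$$
Since $d\ge3$, both $y_1$ and $y_2$ depend only on the direction of $x$.

Fix an admissible sampler and a limit $M$ from Proposition 1. Let $\varrho=(dM/d\mu)\circ\chi^{-1}$ on $[0,1]^d$.

**Lemma 2.** *If $\mathsf D=\mathsf D(Q,q)<\infty$, then $e^{-\mathsf D}\le\varrho/(q\circ\chi^{-1})\le e^{\mathsf D}$ almost everywhere. Moreover,*
$$\sum_j\Delta_j(\varrho)^2\le CA^\kappa\|\varrho\|_\infty^2, \tag{12}$$
*where $C$ and $\kappa$ depend only on $d$ and $\nu$.*

*Proof.* For each ball $B$, the ratio $M(B)/\int_Bq\,d\mu$ is a subsequential limit of $Q(rB)/P(rB)$. It therefore lies in $[e^{-\mathsf D},e^{\mathsf D}]$, and Lebesgue differentiation gives the first claim.

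Put $\phi_k=(\Phi_k^\infty)^{-1}\circ\chi^{-1}$. By change of variables,
$$\varrho=\sum_kw_k|\phi_k|^{-d-\nu}|\det D\phi_k| .$$
On the cube, for a constant $C_0=C_0(d,\nu)$,
$$\operatorname{Lip}\phi_k\le C_0A,\qquad(C_0A)^{-1}\le|\phi_k|\le C_0A,\qquad|\det D\phi_k|\ge A^{-d}/C_0 .$$
Consequently $W:=\sum_kw_k$ satisfies $0<W\le CA^{2d+\nu}\|\varrho\|_\infty$.

Choose a smooth function $b$ that equals $|z|^{-d-\nu}$ for $|z|\ge(C_0A)^{-1}$ and satisfies $|b|+|\nabla b|\le CA^{d+\nu+1}$. Define
$$H(z)=\Big(\int_0^{z_1}b(t,z_2,\dots,z_d)\,dt,\ z_2,\dots,z_d\Big).$$
Then $\det DH=b$, and $\pi_k=H\circ\phi_k$ is $CA^{d+\nu+3}$-Lipschitz on the cube.

The Jacobian of a bi-Lipschitz homeomorphism of $\mathbb R^d$ has a constant sign almost everywhere, given by its degree. After negating one component of $\pi_k$ if necessary, we therefore have $\varrho=\sum_kw_k\det D\pi_k$. Applying (6) to $\varrho/W$ proves (12) with $\kappa=2d(d+\nu+3)+2(2d+\nu)$. □

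**Proof of Theorem 2.** Set $q=\Lambda$ where $x_d>0$ and $f^{1/2}(y_1,y_2)>0$. Set $q=\Lambda^{-1}$ elsewhere. Suppose that $\mathsf D<\log\Lambda$. Then $0\le\varrho\le\Lambda^2$.

Outside the exceptional sets of Lemma 1(ii), we have $\varrho\ge\Lambda e^{-\mathsf D}>1$ on positive blocks and $\varrho\le e^{\mathsf D}/\Lambda<1$ on negative blocks. Hence
$$\liminf_j\Delta_j(\varrho)\ge\Lambda e^{-\mathsf D}-e^{\mathsf D}/\Lambda>0,$$
which contradicts (12).

If all $F_k=0$ and $\sum_kw_k=1$, then every limit in (4) is $\mu$. This gives $\mathsf D\le\log\Lambda$, and hence equality. □

**Proof of Theorem 3.** On $\{x_d>0\}$ set
$$q=1+\varepsilon f^\gamma(y_1,y_2)\,\psi(y_3,\dots,y_{d-1}),$$
and set $q=1$ elsewhere. Here $\psi$ is a smooth compactly supported cutoff with values in $[0,1]$ that equals $1$ on $[0,1]^{d-3}$. For $d=3$, take $\psi=1$. Then $q-1$ has compact support in the open upper hemisphere, and Lemma 1(i) shows that $q$ is $\gamma$-log-Hölder.

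Suppose that $\mathsf D\le\tau\le\frac12$. Lemma 2 gives $|\varrho-1-\varepsilon f^\gamma|\le3\tau$ and $\|\varrho\|_\infty\le3$. By Lemma 1(iii), there are $c_1>0$ and $j_0$, independent of the sampler, such that
$$\Delta_j(\varrho)\ge c_1(j\log j)^{-\gamma}-6\tau\qquad(j\ge j_0).$$
If $\tau=0$, the squares have a divergent sum, since $2\gamma\le1$. This contradicts (12), so $\mathsf D>0$.

Now let $\gamma<\frac12$. For small $\tau>0$, the same bound gives $\Delta_j(\varrho)\ge\tau$ whenever $j_0\le j\le c_2\tau^{-1/\gamma}/\log(1/\tau)$. Substituting into (12) gives (7). The remaining values of $\tau$ are covered by decreasing $c$, because $A\ge1$. □

### B.5 The Complex Construction and Proof of Theorem 1(c)

Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin of $\mathbb R^n$.

**Lemma 3.** *Let $n\ge2$, and let $f$ be square-Dini and supported in $\mathbb B_1$. Then, almost everywhere,*
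$$f=f_{\mathrm{sm}}+\sum_{a=1}^{2^{n-1}+n}\det D\pi_a ,$$
*where $f_{\mathrm{sm}}$ is smooth, $f_{\mathrm{sm}}$ and all $\pi_a$ are supported in $\mathbb B_3$, and*
$$\operatorname{Lip}f_{\mathrm{sm}}\le C_n\|f\|_*,\qquad\operatorname{Lip}\pi_a\le C_n\|f\|_*^{1/n}.$$

*Proof.* By homogeneity, it suffices to treat $\|f\|_*=\varepsilon_*$, a small constant depending only on $n$. Put $\varepsilon_j=\operatorname{osc}_f(2^{1-j})$. Unlabeled norms of functions are supremum norms. The constants $C$ and those implicit in $O(\cdot)$ depend only on $n$.

**Step 1: decomposition into scales.** Let $\eta$ be a smooth radial probability density supported in $\mathbb B_1$, and put $\eta_j=2^{jn}\eta(2^j\cdot)$. Let $V$ be the gradient of the Newtonian potential of $\eta_1-\eta_0$, so that $\operatorname{div}V=\eta_1-\eta_0$. The field $V$ is smooth and odd. It vanishes outside $\mathbb B_1$, because $\eta_1-\eta_0$ is radial with integral zero.

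For $j\ge1$ set $V_j=2^{(j-1)(n-1)}V(2^{j-1}\cdot)$ and $u_j=f*V_j$. Then $u_j$ is supported in $\mathbb B_2$, and $Du_j$ is real symmetric. Since $V_j$ and its derivatives have integral zero,
$$\operatorname{div}u_j=f*\eta_j-f*\eta_{j-1},\qquad\|D^lu_j\|\le C2^{j(l-1)}\varepsilon_j\quad(l=0,1,2). \tag{13}$$

**Step 2: the recursion.** Define smooth maps $\phi_j:\mathbb R^n\to\mathbb C^n$, with derivatives $U_j=D\phi_j$, by $\phi_0(x)=x$ and
$$\widetilde U_j=U_{j-1}*\eta_j,\qquad v_j=\frac{i\,\widetilde U_ju_j}{\operatorname{Re}\det\widetilde U_j},\qquad\phi_j=\phi_{j-1}+v_j . \tag{14}$$
To see that this is well defined, consider
$$\mathcal U=\{U\in\mathbb C^{n\times n}:\ |UU^*-I|\le\tau_0,\ |\operatorname{Im}\det U|\le\tau_0\}.$$
Choose $\tau_0=\tau_0(n)\le1$ so small that $|\operatorname{Re}\det|\ge\frac12$ within distance $\tau_0$ of $\mathcal U$. On that compact neighborhood, the map $U\mapsto iU/\operatorname{Re}\det U$ and its first two derivatives are bounded.

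Put $b_j=2^{-j}\operatorname{Lip}U_j$. We prove by induction that
$$U_j(x)\in\mathcal U\ \text{ for all }x,\qquad b_j\le\tau_0 . \tag{15}$$
This holds for $j=0$, with $b_0=0$. Assume that it holds for all indices below $j$. Then
$$\|\widetilde U_j-U_{j-1}\|\le b_{j-1},\qquad\|D^l\widetilde U_j\|\le C2^{jl}b_{j-1}\quad(l=1,2).$$
In particular (14) is defined. The product rule and (13) give
$$\|D^lv_j\|\le C2^{j(l-1)}\varepsilon_j\quad(l=0,1,2), \tag{16}$$
$$U_j=U_{j-1}(I+iS_j)+O(b_{j-1}\varepsilon_j),\qquad S_j:=\frac{Du_j}{\operatorname{Re}\det\widetilde U_j}. \tag{17}$$

By (16), $b_j\le b_{j-1}/2+C\varepsilon_j$. The same inequality holds at earlier indices, so $\sum_{l\le j}b_l^2\le C\varepsilon_*^2$. With $e_l=\varepsilon_l(\varepsilon_l+b_{l-1})$, Cauchy–Schwarz gives
$$\sum_{l\le j}e_l\le C\varepsilon_*^2 . \tag{18}$$

**Step 3: the stretch changes at second order.** The matrix $S_j$ is real symmetric and of size $O(\varepsilon_j)$. Hence (17) implies
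$$U_jU_j^*=U_{j-1}(I+S_j^2)U_{j-1}^*+O(b_{j-1}\varepsilon_j)=U_{j-1}U_{j-1}^*+O(e_j).$$
By (18), $\|U_jU_j^*-I\|\le C\varepsilon_*^2$.

**Step 4: the determinant records $f$.** Since $\operatorname{adj}(U)U=(\det U)I$, definition (14) gives $\operatorname{Im}[\operatorname{adj}(\widetilde U_j)v_j]=u_j$. Identity (8) therefore yields
$$\operatorname{Im}\det U_j-\operatorname{Im}\det U_{j-1}=\operatorname{div}u_j-\operatorname{div}E_j,$$
where
$$E_j=\operatorname{Im}\int_0^1\big[\operatorname{adj}\widetilde U_j-\operatorname{adj}(U_{j-1}+tDv_j)\big]v_j\,dt .$$
The bracket is $O(b_{j-1}+\varepsilon_j)$, and its derivative is $O(2^j(b_{j-1}+\varepsilon_j))$. With (16), this gives $\|DE_j\|\le Ce_j$. Summing over the indices up to $j$,
$$\operatorname{Im}\det U_j=f*\eta_j-f*\eta_0-\operatorname{div}\sum_{l\le j}E_l . \tag{19}$$
In particular $\|\operatorname{Im}\det U_j\|\le2\varepsilon_*+C\varepsilon_*^2$. None of the constants depends on $j$, so a sufficiently small $\varepsilon_*$ closes the induction (15).

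**Step 5: passage to the limit.** By (15) and (16), $\phi_j$ converges uniformly to a $C$-Lipschitz map $\phi$ that equals the identity outside $\mathbb B_2$. By (18), $E=\sum_jE_j$ converges in $C^1$, has $\|DE\|\le C$, and is supported in $\mathbb B_2$. Using (9), we pass to the limit in (19) as distributions:
$$f=f*\eta_0+\operatorname{Im}\det D\phi+\operatorname{div}E .$$

Take $f_{\mathrm{sm}}=f*\eta_0$. Expanding each row of $D\phi$ into real and imaginary parts writes $\operatorname{Im}\det D\phi$ as a signed sum of $2^{n-1}$ real Jacobians. Each uses the imaginary part of at least one component of $\phi$. Signs are absorbed by negating a component. Each of the $n$ terms of $\operatorname{div}E$ is the Jacobian of the identity map with one coordinate replaced by the corresponding component of $E$.

Every map obtained in this way has a component supported in $\mathbb B_2$. Multiplying it by a smooth cutoff that equals $1$ near $\mathbb B_2$ and is supported in $\mathbb B_3$ therefore leaves its Jacobian unchanged. □

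For Theorem 1(c), rescale so that the support lies in $\mathbb B_1$ and apply Lemma 3. The remaining term $f_{\mathrm{sm}}$ is the Jacobian of the Lipschitz map $(\int_{-\infty}^{x_1}f_{\mathrm{sm}}(t,x_2,\dots,x_n)\,dt,\,x_2,\dots,x_n)$. □

### B.6 From Signed Jacobians to Mixtures of Near-Identity Maps

A map $T$ is *homogeneous* if $T(tx)=tT(x)$ for $t\ge0$. On the sphere, write $\|g\|_{\mathrm{Lip}}=\|g\|_\infty+\operatorname{Lip}g$. The homogeneous extension of a map $e:\mathbb S^{d-1}\to\mathbb R^d$ is $2\|e\|_{\mathrm{Lip}}$-Lipschitz.

For a positive function $g$ on the sphere, put $R_g(x)=g(x/|x|)^{1/\nu}x$. For a bi-Lipschitz homeomorphism $\psi$ of the sphere with area Jacobian $J\psi$, put $\hat\psi(x)=|x|\psi(x/|x|)$. Polar coordinates give, for every profile $q$,
$$(R_g)_\#(q\mu)=gq\mu,\qquad(\hat\psi^{-1})_\#\mu=(J\psi)\mu . \tag{20}$$

**Lemma 4.** *There are an integer $m_0$ and a number $\varepsilon_1>0$, depending only on $d\ge3$ and $\nu$, with the following property. If $f$ is a function on $\mathbb S^{d-1}$ with $\|f\|_*\le\varepsilon_1$, then there are homogeneous maps $T_1,\dots,T_{m_0}$ such that*
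$$\operatorname{Lip}(T_i-I)\le\tfrac14,\qquad\frac1{m_0}\sum_i(T_i)_\#\mu=(1+f)\mu .$$

*Proof.* Let $n=d-1\ge2$. Near each point of the sphere, take smooth coordinates and replace one of them by the integral of the area density along it. After rescaling, we obtain a chart onto a neighborhood of $\mathbb B_4$ in which area is a constant multiple of Lebesgue measure. Choose finitely many such charts whose open unit balls cover the sphere, and a subordinate smooth partition of unity.

Applying Lemma 3 to each piece of $f$ gives a fixed integer $N$ and a decomposition
$$f=\frac1N\Big(g_0+\sum_{a=1}^{N-1}g_a\Big).$$
Here $\|g_0\|_{\mathrm{Lip}}\le C\|f\|_*$. Each other $g_a$ is supported in one chart and equals $\det D\pi_a$ there, with $\pi_a$ supported in $\mathbb B_3$ and $\operatorname{Lip}\pi_a\le C\|f\|_*^{1/n}$.

Let $\Sigma$ be the set of the $2^{n-1}$ diagonal sign matrices with determinant $1$. For $\sigma\in\Sigma$ put $\psi_{a,\sigma}=I+\sigma\pi_a$. When $\varepsilon_1$ is small, this is a bi-Lipschitz homeomorphism with positive Jacobian that equals the identity outside $\mathbb B_3$. It therefore defines a homeomorphism of the sphere with the same Jacobian.

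Expand $\det(I+\sigma D\pi_a)$ in principal minors. The product of the signs over a nonempty proper subset of the indices has mean zero on $\Sigma$. Hence
$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}J\psi_{a,\sigma}=1+g_a .$$
Take the $T_i$ to be all the maps $\hat\psi_{a,\sigma}^{-1}$, together with $|\Sigma|$ copies of $R_{1+g_0}$. By (20), their average pushforward is $(1+f)\mu$. The charts are fixed and smooth, so $\operatorname{Lip}(T_i-I)\le C\|f\|_*^{1/n}\le\frac14$ for small $\varepsilon_1$. □

### B.7 Proof of Theorem 4

**Step 1: a smooth approximation.** Average $q$ over rotations, using a smooth probability density on $SO(d)$ concentrated near the identity. The result $\bar q$ is smooth, lies between $\min q$ and $\max q$, and satisfies $\operatorname{osc}_{\bar q}\le\operatorname{osc}_q$.

As the density concentrates, $q/\bar q\to1$ uniformly, while $\operatorname{osc}_{q/\bar q}\le C\operatorname{osc}_q$ with a fixed $C$. By dominated convergence, we may fix $\bar q$ with $\|q/\bar q-1\|_*\le\varepsilon_1/2$.

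**Step 2: maps with the required mixture.** Let $K>\lambda$, so that all $p_k<1$. On the uniform grid,
$$w_k=c_{d,\nu}\lambda K^{-1}(k/K)^{\beta(1+\nu)},$$
which increases with $k$. Write $K=l+m$, where $\sqrt K\le l\le\sqrt K+m_0$ and $m_0$ divides $m$. For large $K$ we have $mw_1\le1$. Define
$$G=\frac{\bar q}{mw_1},\qquad q_0=w_1\sum_{k=1}^lG^{(k-1)/(l-1)},\qquad f=\frac{q-q_0}{\bar q}-1 .$$

For $0\le t\le1$ we have $w_1G^t=m^{-1}(mw_1)^{1-t}\bar q^{\,t}$. Hence $\|q_0\|_{\mathrm{Lip}}=O(l/m)\to0$, and $\|f\|_*\le\varepsilon_1$ for large $K$. Let $T_i$ be the maps of Lemma 4 for this $f$, with the index extended periodically. Set
$$\Gamma_k=R_{G^{(k-1)/(l-1)}}\quad(1\le k\le l),\qquad\Gamma_{l+i}=R_G\circ T_i\quad(1\le i\le m).$$
Then $\Gamma_1=I$, and (20) gives
$$w_1\sum_{k=1}^K(\Gamma_k)_\#\mu=\big(q_0+mw_1G(1+f)\big)\mu=q\mu . \tag{21}$$

**Step 3: realization by non-collapsing steps.** The map $\Gamma_k^{-1}\circ\Gamma_{k+1}$ is one of $R_{G^{1/(l-1)}}$, $T_1$ and $T_i^{-1}\circ T_{i+1}$. The first differs from $I$ by a map with Lipschitz constant $O(\log K/\sqrt K)$. For the last,
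$$\operatorname{Lip}(T_i^{-1}\circ T_{i+1}-I)\le\tfrac13\cdot\tfrac54+\tfrac14=\tfrac23 .$$
Thus $\operatorname{Lip}(\Gamma_k^{-1}\circ\Gamma_{k+1}-I)\le\frac23$ for all $k<K$ once $K$ is large. This fixes $K_0$.

Put $c_k=(w_k/w_{k+1})^{1/\nu}\in(0,1]$, and define
$$\Psi_k^*=c_k\,\Gamma_k^{-1}\circ\Gamma_{k+1}\quad(k<K),\qquad\Psi_K^*=I .$$
For $k<K$ we have $\operatorname{Lip}(\Psi_k^*-I)\le\frac23c_k+1-c_k<1$. By homogeneity,
$$\Phi_k^*:=\Psi_1^*\circ\dots\circ\Psi_{k-1}^*=(w_1/w_k)^{1/\nu}\Gamma_k .$$
Equations (20) and (21) now give $\sum_kw_k(\Phi_k^*)_\#\mu=q\mu$.

**Step 4: keeping the given sampler inside a ball.** For $R>1$, let $\vartheta(x)$ equal $0$ on $\{|x|\le R\}$, equal $1$ on $\{|x|\ge R^2\}$, and equal $\log(|x|/R)/\log R$ in between. Replace the given steps by
$$\Psi_k'=(1-\vartheta)\Psi_k+\vartheta\Psi_k^* .$$
We have $|\nabla\vartheta|\le1/(|x|\log R)$, and $|\Psi_k-\Psi_k^*|\le C|x|$ for $|x|\ge1$. Therefore
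$$\operatorname{Lip}(\Psi_k'-I)\le\max\{\operatorname{Lip}(\Psi_k-I),\operatorname{Lip}(\Psi_k^*-I)\}+C/\log R,$$
which is below $1$ for large $R$.

Run the old and new samplers with the same randomness. They agree unless the old trajectory leaves $\{|x|\le R\}$, and this has probability at most $\varepsilon$ for large $R$. Hence $\mathrm{TV}(Q',Q)\le\varepsilon$.

Finally, each $\Psi_k'-\Psi_k^*$ is bounded, so the large-scale limits in Proposition 1 are exactly the maps $\Phi_k^*$. Every subsequential limit in (4) is therefore $q\mu$, and $\mathsf D(Q',q)=0$. □
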